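# Sharp Convergence Bounds for the Sampling Process of the Deep Multivariate Probit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Multivariate Probit Model (DMVP) of Chen, Xue and Gomes estimates its likelihood by averaging products of normal distribution functions over independent Gaussian samples. Their convergence theorem bounds the relative second moment of one sample by $\prod_j g(\mu_j)^2\,|I+2\Sigma|^{1/2}$, where $\mu$ is the mean, $\Sigma$ is the residual covariance and $g$ is an unbounded function. We determine this moment, for all $\mu$ and $\Sigma$, up to the factor $\Delta=|I+\Sigma|/|I+2\Sigma|^{1/2}$. Both ends of our estimate are sharp for every $\Sigma$, and the upper end is strictly below the earlier bounds whenever $\Sigma\neq0$. We then show that shifting the samples removes the dependence on $\mu$, and that $\Delta$ is exactly the best guarantee a shift can give. A deterministic shift, found by one concave maximization, achieves $\min\{\Delta^8,\exp(\frac32\operatorname{tr}\Sigma^2)\}$ for every mean and every number of entities. This follows from a new bound on the distance between the mean and the mode of a probit posterior.

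## 1. Introduction

Many prediction tasks involve a large number of dependent binary outcomes, such as the species present at a site or the objects present in an image. The multivariate probit model (Ashford & Sowden, 1970) represents these outcomes as the signs of a Gaussian vector. Its likelihood is an orthant probability. This probability is often exponentially small, so it has to be estimated with small *relative* error.

The standard estimators draw one truncated coordinate after another (Genz, 1992; Botev, 2017). DMVP (Chen et al., 2018) instead splits off a diagonal part of the covariance, integrates it exactly, and samples the residual Gaussian vector in one parallel step. The same decomposition underlies the simulator of Stern (1992). Theorem 1 of Chen et al. (2018) bounds the relative error of this estimator.

That guarantee has three weaknesses. Its explicit form charges a factor for every entity, even when that entity contributes no variance. Its determinant is of first order in the small eigenvalues of $\Sigma$, which are the majority in the reported experiments. Finally, it deteriorates without limit on badly predicted data points. No lower bound was given, so it was unclear which of these features belong to the estimator and which to the proof.

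We give **a sharp convergence analysis of DMVP's sampling process, and a version of the process whose guarantee holds uniformly over data points.** **(1)** We bound every relative moment of order $q>1$ from both sides, with constants that are optimal for each $\Sigma$. **(2)** We find the exact worst-case moment of the best shifted sampler. **(3)** We show that the mean and mode of a probit posterior are within squared distance $\sum_i\min\{1,\lambda_i^2\}$, where the $\lambda_i$ are the eigenvalues of $\Sigma$. This gives a deterministic shift that is worst-case optimal up to an absolute constant in the exponent. **(4)** We deduce necessary and sufficient sample sizes, which can be exponentially smaller than what Chebyshev's inequality gives even with the exact variance.

**Preview of results:** Take $l$ entities, $\mu=0$ and $\Sigma=l^{-1/2}I$. Then (a) the earlier explicit bound asks for at least $1.19^l$ samples; (b) the original process actually needs $e^{(1+o(1))\sqrt l/\pi}$ samples; and (c) the shifted process needs a number of samples independent of $l$, as it does for every $\mu$ whenever $\operatorname{tr}\Sigma^2$ is bounded.

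## 2. Preliminaries

### 2.1. Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Phi(x;\mu,\Sigma)$ for the distribution function of $N(\mu,\Sigma)$. Put $\psi=-\log\Phi$ and $r=-\psi'=\phi/\Phi$. Scalar functions act on vectors coordinatewise. The determinant of a matrix is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The all-ones vector is $\mathbf 1$, and $x_+=\max\{x,0\}$.

We factor $\Sigma=AA^T$ with $A\in\mathbb R^{l\times k}$. The matrix $S=A^TA$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge0$, and its nonzero eigenvalues are those of $\Sigma$. Throughout, $Z\sim N(0,I_k)$. For $q\ge1$ define

$$\Delta_q=\frac{|I+\Sigma|^{q/2}}{|I+q\Sigma|^{1/2}},\qquad \Delta=\Delta_2,\qquad d=\sum_{i=1}^k\min\{1,\lambda_i^2\}.\tag{1}$$

These quantities satisfy

$$\frac d7\le\log\Delta=\frac12\sum_i\log\Big(1+\frac{\lambda_i^2}{1+2\lambda_i}\Big)\le\frac12\operatorname{tr}\Sigma^2.\tag{2}$$

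For the first inequality, use $\lambda^2/(1+2\lambda)\ge\frac13\min\{1,\lambda^2\}$ and $\log(1+x/3)\ge x\log(4/3)\ge2x/7$ on $[0,1]$.

### 2.2. The DMVP Estimator and Its Known Guarantee

Fix a data point, and absorb the signs of its labels into $\mu$ and $A$. This does not change the $\lambda_i$. With

$$F(w)=\prod_{j=1}^l\Phi(w_j),\qquad f(x)=F(\mu+Ax),$$

the likelihood is $p=p(\mu)=E f(Z)=\Phi(0;-\mu,\Sigma+I)$. DMVP estimates it by $\hat p_0=\frac1M\sum_{i=1}^Mf(Z_i)$, where the $Z_i$ are independent copies of $Z$.

Theorem 1 of Chen et al. (2018) states that

$$\Pr\big[|\hat p_0-p|\ge\epsilon p\big]\le\frac{Ef(Z)^2/p^2-1}{M\epsilon^2}\le\frac{B_1-1}{M\epsilon^2}\le\frac{B_2-1}{M\epsilon^2}.\tag{3}$$

The first step is Chebyshev's inequality. The other two use

$$B_1=\Big(\frac{\Phi(0;-\mu,2\Sigma+I)}{\Phi(0;-\mu,\Sigma+I)}\Big)^2|I+2\Sigma|^{1/2},\qquad B_2=\prod_{j=1}^lg(\mu_j)^2\,|I+2\Sigma|^{1/2},$$

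where $g(t)=\max_x\Phi(\sqrt2x+t)/\Phi(x+t)\ge1$.

The *posterior* is the probability density on $\mathbb R^k$ proportional to $f(x)e^{-\|x\|^2/2}$. We denote its mean by $m$ and its mode by $x^*$. Gaussian integration by parts gives

$$m=A^T\nabla\log p(\mu),\qquad\|m\|^2=\nabla\log p(\mu)^T\,\Sigma\,\nabla\log p(\mu).\tag{4}$$

Thus $m$ is a linear image of the gradient that training passes back to the network.

## 3. Sharp Convergence Bounds for DMVP

### 3.1. A Shifted Sampling Process

For $a\in\mathbb R^k$ define

$$f_a(x)=f(a+x)\,e^{-a^Tx-\|a\|^2/2},\qquad\hat p_a=\frac1M\sum_{i=1}^Mf_a(Z_i).\tag{5}$$

This is importance sampling from $N(a,I)$, and $a=0$ is the original process. For every $a$ the estimator is unbiased, it is smooth in $(\mu,A)$, and its samples can be processed in parallel. Write

$$R_q(a)=\frac{Ef_a(Z)^q}{p^q},\qquad\text{so that}\qquad\Pr\big[|\hat p_a-p|\ge\epsilon p\big]\le\frac{R_2(a)-1}{M\epsilon^2}.\tag{6}$$

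**Main idea:** The variance has two sources. The samples may be centered away from the posterior, and they may be more spread out than the posterior. The first cost can be unbounded, but it can be read off from the function $p$ and removed by a shift. The second cost is limited by the curvature bound $\psi''<1$, and never exceeds $\Delta$. We separate the two by building a supersolution of the heat equation from $p$.

### 3.2. Theoretical Analysis of the Convergence Behavior

For $q>1$, we measure the first cost by

$$Q_q=\max_{y\in\mathbb R^k}\Big(\frac{p(\mu+Ay)}{p(\mu)}\Big)^q\exp\Big(-\frac{q\|y\|^2}{2(q-1)}\Big).\tag{7}$$

All proofs are in the Appendix.

**Theorem 1** *Let $\mu\in\mathbb R^l$, $\Sigma\succeq0$ and $q>1$.*

*(a) The original sampling process satisfies $Q_q\le R_q(0)\le\Delta_qQ_q$. In particular,*

$$\Pr\big[|\hat p_0-p|\ge\epsilon p\big]\le\frac{\Delta Q_2-1}{M\epsilon^2}.\tag{8}$$

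*(b) If $\Sigma\ne0$, then $\Delta Q_2<B_1\le B_2$.*

*(c) For every fixed $\Sigma$, we have $\inf_\mu R_q(0)/Q_q=1$ and $\sup_\mu R_q(0)/Q_q=\Delta_q$.*

So (8) improves on both bounds $B_1$ and $B_2$ at every data point. The next theorem replaces the maximization in (7) by the gradient (4), and covers all shifts.

**Theorem 2** *Let $q>1$, $a\in\mathbb R^k$ and $v=m-a$. Then*

$$\exp\Big(\tfrac{q(q-1)}2\,v^T(I+S)(I+qS)^{-1}v\Big)\le R_q(a)\le\Delta_q\exp\Big(\tfrac{q(q-1)}2\|v\|^2\Big).\tag{9}$$

*Moreover, for every fixed $\Sigma\neq0$,*

$$\sup_\mu R_q(0)=\infty,\qquad\sup_\mu\inf_aR_q(a)=\sup_\mu R_q(m)=\Delta_q.\tag{10}$$

For the original process, (9) gives

$$\tfrac12\|m\|^2\le\log R_2(0)\le\|m\|^2+\tfrac12\operatorname{tr}\Sigma^2 .$$

The product over entities in $B_2$ is replaced by one quadratic form, and small eigenvalues now enter the determinant term through their squares.

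Using moments of order close to one, we can also go beyond Chebyshev's inequality.

**Corollary 1** *Let $\epsilon,\delta\in(0,\frac12]$, $\kappa=\sqrt{2\log(4/(\epsilon\delta))}$ and $b=\|m-a\|$.*

*(a) If $M\ge\epsilon^{-1}\Delta\,e^{(b+\kappa)^2/2}$, then $\Pr[|\hat p_a-p|\ge\epsilon p]\le\delta$.*

*(b) If $b\ge2\kappa$ and $M\le e^{b^2/2-b\kappa}$, then $\Pr[\hat p_a\ge\epsilon p]\le\delta$.*

For fixed $\Sigma$, $\epsilon$ and $\delta$, the logarithm of the required sample size is therefore $b^2/2+O(b+1)$. Well below this threshold, the estimate typically misses almost all of the likelihood. In comparison, (9) shows that $\log R_2(a)\ge\frac{1+\lambda_1}{1+2\lambda_1}b^2$, and this coefficient exceeds $1/2$. Hence even the first bound in (3) overstates the sample size exponentially when $b$ is large.

### 3.3. A Deterministic Shift

The shift $a=m$ attains the optimal guarantee, but $m$ is itself an integral. The mode is easy to compute, and the next theorem shows that it is close enough.

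**Theorem 3** *For all $\mu$ and $\Sigma$,*

$$\|m-x^*\|^2\le d=\sum_i\min\{1,\lambda_i^2\}.\tag{11}$$

*Consequently, for every $\mu$,*

$$R_2(x^*)\le\Delta e^d\le\min\big\{\Delta^8,\ e^{\frac32\operatorname{tr}\Sigma^2}\big\},\qquad\text{and also}\qquad R_2(x^*)\le|I+\Sigma|^{1/2}.\tag{12}$$

*For the original process,*

$$\tfrac12\big(\|x^*\|-\sqrt d\big)_+^2\le\log R_2(0)\le\log\Delta+\big(\|x^*\|+\sqrt d\big)^2,\tag{13}$$

*and $\|x^*\|^2\le r(\mu)^T\Sigma\,r(\mu)$.*

The bounds in (12) do not involve the data point, the network or the number of entities. By (10), no shift can guarantee less than $\Delta$. So if any choice of shifts gives a relative variance that is bounded, or polynomial in $l$, uniformly in $\mu$, then the mode does too. We have not optimized the exponent $8$.

The mode is the limit of the iteration

$$x\leftarrow x+\frac{A^Tr(\mu+Ax)-x}{1+\lambda_1}.$$

Since $0<\psi''<1$, the Jacobian of this map is symmetric with eigenvalues in $[0,\lambda_1/(1+\lambda_1)]$. Starting from zero, any number of steps exceeding $(1+\lambda_1)\log(\|A^Tr(\mu)\|/\eta)$ gives a point $a$ with $\|a-x^*\|\le\eta$. Then (9) and (11) give $R_2(a)\le\Delta e^{(\sqrt d+\eta)^2}$. Each step costs two matrix–vector products and is shared by all $M$ samples. Stopping early introduces no bias.

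The analysis also covers gradients. The integrand $\partial f/\partial\mu_j$ is obtained by replacing one factor $\Phi$ with $\phi$, so it satisfies the hypothesis of Lemma 2 in the Appendix. Theorem 1(a) and inequality (9) therefore hold for the estimator of $\partial p/\partial\mu_j$, with that derivative in place of $p$ in (4), (6) and (7).

## 4. Other Related Work

Shifting a Gaussian proposal is a classical device. The shift to the mode was analyzed asymptotically by Glasserman et al. (1999), and the shift to the mean is the cross-entropy choice (Rubinstein & Kroese, 2004). Our contribution is the guarantee for these shifts. Botev (2017) combines tilting with sequential truncated sampling and obtains vanishing relative error in a tail limit. Wang et al. (2026) prove non-asymptotic bounds for a non-Gaussian proposal, for rare events whose boundary is smooth near a dominating point. Our bounds need no tail regime and hold for all $\mu$. Annealed Markov chain methods estimate such integrals in polynomial time (Cousins & Vempala, 2018; Ge et al., 2020). They have better guarantees when $\Delta$ is very large, but they use the long dependent simulations that DMVP was designed to avoid.

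For general importance sampling, Chatterjee & Diaconis (2018) showed that the sample size is governed by the Kullback–Leibler divergence when the log-weights concentrate. Corollary 1 is an explicit statement of this kind in terms of the gradient (4). Agapiou et al. (2017) relate the second moment to an intrinsic dimension in linear Gaussian models. Indeed, $\Delta_q$ is the relative moment of the Gaussian integrand $e^{-x^TSx/2}$.

Several inequalities compare Gaussian moments of log-concave functions. Dafnis & Paouris (2016) compare them with moments of dilations, which is the type of quantity appearing in $B_1$. Fernández-Unzueta et al. (2025), building on work of W.-K. Chen, compare Rényi divergences of different orders. Their result bounds $\log R_2$ by twice the Kullback–Leibler divergence of the posterior from the proposal, and leaves that divergence to be estimated.

The closest analytic work is that of Nakamura & Tsuji (2025) on Gaussian saturation in inverse Brascamp–Lieb inequalities for centered log-concave functions. After a translation, the upper bound in (14) below is an instance of the regularized problem that they formulate, and their method should give another proof of it. We therefore do not claim the extremality of Gaussians as a new phenomenon. Our proof is direct and uses the Hopf–Lax formula, whose link with hypercontractivity is due to Bobkov et al. (2001).

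For the distance between mean and mode, strong log-concavity alone gives $\|m-x^*\|^2\le k$ (see Durmus & Moulines, 2019). Laplace approximation gives finer bounds under smallness conditions on higher derivatives (Spokoiny, 2022). Inequality (11) needs no such condition and is never worse than $k$. To our knowledge it is new.

## 5. Examples

The following comparisons are analytic. We report no experiments.

### 5.1. Many Small Eigenvalues

Let $\mu=0$ and $\Sigma=\lambda I$ with $\lambda=l^{-1/2}$. In this case every bound can be evaluated. We have $\operatorname{tr}\Sigma^2=1$ and

$$\|m\|^2=\frac2\pi\cdot\frac{l\lambda}{1+\lambda}\sim\frac2\pi\sqrt l.$$

Both orthant probabilities in $B_1$ equal $2^{-l}$, and $g(0)^2\ge(\Phi(\sqrt2)/\Phi(1))^2>1.19$. Table 1 lists the resulting sample sizes.

| Guarantee | Process | $\log M$ |
|---|---|---|
| $B_2$ (Chen et al., 2018) | original | at least $0.17\,l$ |
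| $B_1$ (Chen et al., 2018) | original | $\sim\sqrt l$ |
| Theorem 1 | original | $\sim\frac2\pi\sqrt l$ |
| Corollary 1 (necessary and sufficient) | original | $\sim\frac1\pi\sqrt l$ |
| Theorem 3 | shifted to the mode | $O(1)$ |

*Table 1.* Sample sizes for fixed error $\epsilon$ and failure probability $\delta$, as $l\to\infty$.

The last row does not rely on independence. For any $\mu$ and any $\Sigma$ with $\operatorname{tr}\Sigma^2\le1$, it suffices to take $M\ge3.5/(\delta\epsilon^2)$.

### 5.2. Correlated Entities

Let $\Sigma=l^{-1/2}(I-\mathbf 1\mathbf 1^T/l)$ and $\mu=t\mathbf 1$. By symmetry $\nabla\log p$ is parallel to $\mathbf 1$, so $m=0$. Theorem 2 shows that the *unmodified* process has $R_2(0)\le\sqrt e$ for all $t$ and $l$. In contrast, $B_2\ge1.19^l$ at $t=0$. As $t\to\infty$, both $B_1$ and $B_2$ tend to $|I+2\Sigma|^{1/2}=e^{(1+o(1))\sqrt l}$.

## 6. Conclusion

We determined the relative moments of DMVP's estimator up to an optimal factor that depends only on the residual covariance. The growth of the error on badly predicted data points is a property of the estimator itself, and a deterministic shift removes it. The factor $\Delta$ remains, and no shift can lower it in the worst case. It would be useful to know the corresponding optimal constant when the covariance of the proposal is also adapted to the data point.

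## 7. Appendix

We use three classical inequalities.

* **Brascamp–Lieb** (1976, Theorem 5.1). If $X$ has a log-concave density with respect to $N(x,\tau I)$, then $E|v^T(X-EX)|^\alpha\le E|\sqrt\tau\,v^TZ|^\alpha$ for all $v$ and all $\alpha\ge1$.
* **Cramér–Rao.** If $X$ has density proportional to $e^{-V}$, where $V$ is smooth and strongly convex with bounded Hessian, then $\operatorname{Cov}X\succeq(E\nabla^2V(X))^{-1}$.
* **von Bahr–Esseen** (1965). For independent centered $\xi_i$ and $1\le q\le2$, we have $E|\sum_i\xi_i|^q\le2\sum_iE|\xi_i|^q$.

### 7.1. Three Lemmas

**Lemma 1** *We have $0<\psi''<1$, and $\sqrt{\psi''}$ is 1-Lipschitz.*

*Proof.* Let $T$ have the law $N(w,1)$ conditioned to be positive. Since

$$\frac{w^2}2-\psi(w)=\log\int_0^\infty e^{wt}\phi(t)\,dt,$$

the derivatives of the left side are the cumulants of $T$. Thus $w+r(w)=ET>0$, which gives $\psi''=r\,(w+r)>0$. Next, $1-\psi''=\operatorname{Var}T>0$. Finally,

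$$\psi''''=3(\operatorname{Var}T)^2-E(T-ET)^4\le2(\operatorname{Var}T)^2\le2.$$

We finish with Glaeser's standard argument. By Taylor's theorem, $0\le\psi''(w+t)\le\psi''(w)+\psi'''(w)t+t^2$ for all $t$. Hence $(\psi''')^2\le4\psi''$, which is the Lipschitz bound. ∎

Let $\mathcal F_S$ be the class of smooth positive functions $\varphi$ on $\mathbb R^k$ with $0\preceq-\nabla^2\log\varphi\preceq S$. We have

$$-\nabla^2\log f(x)=A^T\operatorname{diag}\big(\psi''(\mu+Ax)\big)A,$$

so $f$ and all $f_a$ belong to $\mathcal F_S$ by Lemma 1. From now on $c=q-1>0$. For $\varphi\in\mathcal F_S$ put $h(y)=E\varphi(y+Z)$ and

$$R_q[\varphi]=\frac{E\varphi(Z)^q}{h(0)^q},\qquad Q_q[\varphi]=\max_y\frac{h(y)^q}{h(0)^q}e^{-q\|y\|^2/(2c)},\qquad m[\varphi]=\nabla\log h(0)=\frac{E[Z\varphi(Z)]}{E\varphi(Z)}.$$

These are unchanged when $\varphi$ is multiplied by a positive constant. Note that $R_q[f_a]=R_q(a)$, $Q_q[f]=Q_q$ and $m[f_a]=m-a$.

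**Lemma 2** *Let $\varphi\in\mathcal F_S$ and $v=m[\varphi]$. Then*

$$Q_q[\varphi]\le R_q[\varphi]\le\Delta_q\,Q_q[\varphi],\tag{14}$$

$$\tfrac{qc}2\,v^T(I+S)(I+qS)^{-1}v\le\log Q_q[\varphi]\le\tfrac{qc}2\|v\|^2.\tag{15}$$

*Proof.* Hölder's inequality gives

$$h(y)=E\big[\varphi(Z)e^{y^TZ-\|y\|^2/2}\big]\le\big(E\varphi(Z)^q\big)^{1/q}e^{\|y\|^2/(2c)}.$$

This is the lower bound in (14). The rest of the proof has three steps.

*Step 1: curvature along the heat flow.* Let $u(\tau,x)=\log E\varphi(x+\sqrt\tau Z)$ and $H=-\nabla^2u$. A log-concave function grows at most exponentially. So $u$ is continuous for $\tau\ge0$ and smooth for $\tau>0$, where it satisfies

$$\partial_\tau u=-\tfrac12\operatorname{tr}H+\tfrac12\|\nabla u\|^2.$$

Let $\nu$ be the probability density proportional to $\varphi(y)e^{-\|y-x\|^2/(2\tau)}$. Differentiating under the integral gives $H=\tau^{-1}I-\tau^{-2}\operatorname{Cov}\nu$. The Brascamp–Lieb and Cramér–Rao inequalities give

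$$\tau I\succeq\operatorname{Cov}\nu\succeq\big(\tau^{-1}I-E_\nu\nabla^2\log\varphi\big)^{-1}\succeq(\tau^{-1}I+S)^{-1}.\tag{16}$$

Therefore

$$0\preceq H(\tau,x)\preceq S(I+\tau S)^{-1}.\tag{17}$$

At $\tau=1$ this yields

$$v^Ty-\tfrac12y^TS(I+S)^{-1}y\le\log\frac{h(y)}{h(0)}\le v^Ty.$$

Subtract $\|y\|^2/(2c)$, maximize over $y$ and multiply by $q$. Since $S(I+S)^{-1}+c^{-1}I=c^{-1}(I+qS)(I+S)^{-1}$, we obtain (15).

*Step 2: a supersolution.* For $\tau>0$ define the Hopf–Lax transform

$$\bar u(\tau,x)=\max_y\Big\{u(\tau,y)-\frac{\|y-x\|^2}{2c\tau}\Big\}.$$

The objective is strongly concave. Its unique maximizer $y=y(\tau,x)$ solves $y=x+c\tau\nabla u(\tau,y)$. In the rest of this step, $H$ and the derivatives of $u$ are evaluated at $(\tau,y)$.

By the implicit function theorem, $y$ is smooth and its Jacobian in $x$ is $(I+c\tau H)^{-1}$. Differentiating $\bar u$ gives

$$\nabla\bar u=\frac{y-x}{c\tau}=\nabla u,\qquad\nabla^2\bar u=-H(I+c\tau H)^{-1},$$

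$$\partial_\tau\bar u=\partial_\tau u+\frac{\|y-x\|^2}{2c\tau^2}=-\tfrac12\operatorname{tr}H+\tfrac q2\|\nabla\bar u\|^2.$$

The gradient terms cancel when we apply the heat operator to $e^{q\bar u}$:

$$e^{-q\bar u}\big(\partial_\tau-\tfrac12\operatorname{tr}\nabla^2\big)e^{q\bar u}=-\tfrac q2\operatorname{tr}\big[H-H(I+c\tau H)^{-1}\big].\tag{18}$$

The function $s\mapsto s-s/(1+c\tau s)$ is increasing on $[0,\infty)$. By (17), the $i$-th largest eigenvalue of $H$ is at most $\lambda_i/(1+\tau\lambda_i)$. So the right side of (18) is at least

$$-\frac q2\sum_i\Big(\frac{\lambda_i}{1+\tau\lambda_i}-\frac{\lambda_i}{1+q\tau\lambda_i}\Big)=-\frac{\mathrm d}{\mathrm d\tau}\log D(\tau),\qquad D(\tau)=\frac{|I+\tau S|^{q/2}}{|I+q\tau S|^{1/2}}.$$

Hence the positive function $G(\tau,x)=D(\tau)e^{q\bar u(\tau,x)}$ satisfies $\partial_\tau G\ge\frac12\operatorname{tr}\nabla^2G$.

*Step 3: comparison.* Let $(W_t)$ be a standard Brownian motion in $\mathbb R^k$. By Itô's formula, $G(1-t,W_t)$ is a nonnegative local supermartingale on $[0,1)$. Thus $EG(1-t,W_t)\le G(1,0)$ for all $t<1$. Since $\bar u\ge u$ and $D(0)=1$, we have $\liminf_{t\to1}G(1-t,W_t)\ge\varphi(W_1)^q$. Fatou's lemma now gives

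$$E\varphi(Z)^q\le G(1,0)=\Delta_q\,h(0)^q\,Q_q[\varphi].\qquad∎$$

The next lemma provides the extremal examples.

**Lemma 3** *Let $\varphi_t(x)=F(-t\mathbf 1+Ax)\,e^{-t\mathbf 1^TAx}/F(-t\mathbf 1)$. As $t\to\infty$,*

$$R_q[\varphi_t]\to\Delta_q,\qquad Q_q[\varphi_t]\to1,\qquad n_t:=\frac{E[Z\varphi_t(Z)^q]}{E\varphi_t(Z)^q}\to0.$$

*Proof.* The Mills ratio bounds give $t<r(-t)<t+1/t$ for $t>0$. So for fixed $y\in\mathbb R$,

$$\log\Phi(-t+y)-\log\Phi(-t)-ty=\int_0^y\big(r(-t+s)-t\big)\,ds\to-\frac{y^2}2.$$

Hence $\varphi_t(x)\to e^{-x^TSx/2}$ pointwise. Also $\varphi_t\in\mathcal F_S$, $\varphi_t(0)=1$ and $\nabla\log\varphi_t(0)=(r(-t)-t)A^T\mathbf 1\to0$. By log-concavity, $\varphi_t(x)\le e^{\|x\|}$ for large $t$.

Dominated convergence gives $E\varphi_t(Z)\to|I+S|^{-1/2}$ and $E\varphi_t(Z)^q\to|I+qS|^{-1/2}$. Because the limit function is even, it also gives $n_t\to0$ and $m[\varphi_t]\to0$. Then (15) gives $Q_q[\varphi_t]\to1$. ∎

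### 7.2. Proof of Theorem 1

(a) Apply (14) to $f$, and use (6).

(b) Let $h(y)=Ef(y+Z)=p(\mu+Ay)$. Then $\Phi(0;-\mu,2\Sigma+I)=Ef(\sqrt2Z)=Eh(Z)$. Let $y_0$ maximize $L(y)=\log h(y)-\|y\|^2/2$, so that $e^{L(y_0)}=p\,Q_2^{1/2}$. By (17),

$$-\nabla^2L\preceq C:=(I+2S)(I+S)^{-1}.$$

Therefore $L(y)\ge L(y_0)-\frac12(y-y_0)^TC(y-y_0)$, and

$$Eh(Z)=(2\pi)^{-k/2}\int e^{L(y)}dy\ge p\,Q_2^{1/2}|C|^{-1/2}.$$

It follows that $B_1\ge Q_2|C|^{-1}|I+2S|^{1/2}=\Delta Q_2$.

Equality would force $H(1,\cdot)\equiv S(I+S)^{-1}$, and then (16) would force $-E_\nu\nabla^2\log f=S$. This is impossible when $\Sigma\ne0$, because at every $x$

$$-\operatorname{tr}\nabla^2\log f(x)=\sum_j\Sigma_{jj}\,\psi''\big((\mu+Ax)_j\big)<\operatorname{tr}\Sigma=\operatorname{tr}S.$$

The inequality $B_1\le B_2$ is part of (3).

(c) Take $\mu=t\mathbf 1$ with $t\to\infty$. Then $f\to1$ boundedly, so $R_q(0)\to1$. Since $1\le Q_q\le R_q(0)$, the infimum equals $1$.

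For the supremum, let $z\in\mathbb R^k$ and $\tilde f(x)=f(x+qz)e^{-z^Tx}$. Gaussian changes of variables give

$$E\tilde f(Z)^q=e^{q^2\|z\|^2/2}\,Ef(Z)^q,$$

$$E\tilde f(y+Z)\,e^{-\|y\|^2/(2c)}=e^{q\|z\|^2/2}\,h(y+cz)\,e^{-\|y+cz\|^2/(2c)}.$$

Maximizing the second identity over $y$ and raising it to the power $q$ shows that $R_q[\tilde f]/Q_q[\tilde f]=R_q(0)/Q_q$. Now choose $\mu=-t(I+q\Sigma)\mathbf 1$ and $z=tA^T\mathbf 1$. Then $\tilde f$ is a multiple of $\varphi_t$, and the ratio tends to $\Delta_q$ by Lemma 3. ∎

### 7.3. Proof of Theorem 2

Inequality (9) is Lemma 2 applied to $f_a$. It gives $\inf_aR_q(a)\le R_q(m)\le\Delta_q$ for every $\mu$.

For the matching lower bound, take $\mu=-t(I+\Sigma)\mathbf 1$ and $a_t=tA^T\mathbf 1$. Then $f_{a_t}$ is a multiple of $\varphi_t$. Shifts compose, in the sense that $(f_{a})_z=f_{a+z}$. So for every $z$, a change of variables and Jensen's inequality give

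$$R_q(a_t+z)=\frac{E\big[\varphi_t(Z)^q\,e^{-cz^TZ+c\|z\|^2/2}\big]}{(E\varphi_t(Z))^q}\ge R_q[\varphi_t]\,e^{-cz^Tn_t+c\|z\|^2/2}\ge R_q[\varphi_t]\,e^{-c\|n_t\|^2/2}.$$

The last expression does not depend on $z$, and it tends to $\Delta_q$ by Lemma 3.

Finally, suppose that $R_q(0)$ were bounded in $\mu$. By (9), $m$ would be bounded. By (4), $y\mapsto\log p(Ay)$ would then be Lipschitz. However, the marginal probability of entity $j$ gives $p(Ay)\le\Phi\big((Ay)_j/\sqrt{1+\Sigma_{jj}}\big)$. If row $j$ of $A$ is nonzero, the logarithm of this bound tends to $-\infty$ quadratically along some ray. This is a contradiction. ∎

### 7.4. Proof of Corollary 1

Let $\omega=f_a(Z)/p$, so that $E\omega=1$ and $E\omega^q=R_q(a)$.

(a) Let $q=1+\theta$ with $0<\theta\le1$. The function $q\mapsto\log\Delta_q$ is convex and vanishes at $1$, so $\Delta_q\le\Delta^\theta$. Also $E|\omega-1|^q\le E\omega^q+1\le2R_q(a)$. Markov's inequality, the von Bahr–Esseen inequality and (9) give

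$$\Pr\big[|\hat p_a-p|\ge\epsilon p\big]\le\frac4\epsilon\Big(\frac{\Delta}{\epsilon M}\Big)^\theta e^{\theta(1+\theta)b^2/2}\le\frac4\epsilon\exp\Big(\frac{\theta^2b^2}2-\theta b\kappa-\frac{\theta\kappa^2}2\Big).$$

Take $\theta=\kappa/b$ if $b\ge\kappa$, and $\theta=1$ otherwise. In both cases the exponent is at most $-\kappa^2/2$, so the probability is at most $\delta$.

(b) Let $\theta=\kappa/b\le\frac12$, $y=-\theta(m-a)$ and $\Lambda=e^{y^TZ-\|y\|^2/2}$. By (17), $y\mapsto Ef_a(y+Z)$ is log-concave, so

$$E[\omega\Lambda]=Ef_a(y+Z)/p\le e^{(m-a)^Ty}=e^{-\theta b^2}.$$

Hölder's inequality gives

$$E\omega^{1-\theta}\le\big(E[\omega\Lambda]\big)^{1-\theta}\big(E\Lambda^{-(1-\theta)/\theta}\big)^\theta\le e^{-\theta(1-\theta)b^2}\,e^{\theta(1-\theta)b^2/2}.$$

The function $x\mapsto x^{1-\theta}$ is subadditive. Markov's inequality therefore gives

$$\Pr[\hat p_a\ge\epsilon p]\le\epsilon^{-1}M^\theta e^{-\theta(1-\theta)b^2/2}\le\epsilon^{-1}e^{-\kappa^2/2}\le\delta.\qquad∎$$

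### 7.5. Proof of Theorem 3

Since $\psi'$ is increasing, $s\,[\psi'(w+s)-\psi'(w)]\ge0$ for all $w$ and $s$. The next lemma shows that centered noise can violate this inequality only at fourth order.

**Lemma 4** *Suppose $E\xi=0$, $E\xi^2\le\sigma^2$ and $E\xi^4\le3\sigma^4$. Then for all $w,s\in\mathbb R$,*

$$s\,E\big[\psi'(w+s+\xi)-\psi'(w)\big]\ge-\sigma^4.$$

*Proof.* We use only that $\psi$ is convex and $\sqrt{\psi''}$ is 1-Lipschitz. Both properties are preserved by reflecting the argument of $\psi$, so we may assume $s>0$.

Put $\beta=\sqrt{\psi''(w)}$. Then $\psi''(w+z)\ge(\beta-z)_+^2$ for $z\ge0$, and $\psi''(w+z)\le(\beta-z)^2$ for $z\le0$. Integrating, we get for every real $x$

$$\psi'(w+x)-\psi'(w)\ge\tfrac13\big[\beta^3-(\beta-x)_+^3\big].$$

With $\zeta=-\xi$, it therefore suffices to prove

$$J:=s\big[E(\beta-s+\zeta)_+^3-\beta^3\big]\le3\sigma^4.$$

We use two elementary inequalities for $x,z\ge0$, each obtained by maximizing over $x$:

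$$xz^3-x^4\le\tfrac12z^4,\qquad x(z-x)_+^3\le\tfrac{27}{256}z^4.$$

*Case 1: $y=\beta-s\ge0$.* We have

$$(y+\zeta)_+^3\le y^3+3y^2\zeta+3y\zeta^2+\zeta_+^3.$$

For $\zeta\ge-y$ this follows by expanding the cube. For $\zeta<-y$ the right side equals $y(y^2+3y\zeta+3\zeta^2)\ge0$. Also $\beta^3\ge y^3+3y^2s+s^3$. Hence

$$J\le3\big(ys\sigma^2-y^2s^2\big)+E\big[s\zeta_+^3-s^4\big]\le\tfrac34\sigma^4+\tfrac12E\zeta^4\le3\sigma^4.$$

*Case 2: $y=s-\beta>0$.* Writing $s=y+\beta$ and using $s\beta^3\ge\beta^4$, we get

$$J\le E\big[y(\zeta-y)_+^3\big]+E\big[\beta\zeta_+^3-\beta^4\big]\le\big(\tfrac{27}{256}+\tfrac12\big)E\zeta^4\le3\sigma^4.\qquad∎$$

*Proof of (11).* Rotate $\mathbb R^k$ so that $S$ is diagonal. This rotates $m$ and $x^*$ in the same way. Write $x=(x',x'')$ and $A=(A',A'')$, where the first block consists of the $n$ coordinates with $\lambda_i>1$. Either block may be empty.

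Let $X$ have the posterior law, whose density is proportional to $e^{-V}$ with $V(x)=\|x\|^2/2-\log f(x)$. Put

$$Y=E[X\mid X']=\big(X',\,E[X''\mid X']\big).$$

We integrate by parts, which is valid because $V$ is strongly convex with bounded Hessian. For $i$ in the first block, $E[\partial_iV(X)(X_i-x_i^*)]=1$. For $i$ in the second block, $E[\partial_iV(X)\mid X']=0$, while $Y_i$ is a square-integrable function of $X'$. Therefore

$$E\big[\nabla V(X)^T(Y-x^*)\big]=n.\tag{19}$$

Let $w=\mu+Ax^*$, $s=A(Y-x^*)$ and $\xi=A(X-Y)$. Since $\nabla V(x^*)=0$,

$$\nabla V(X)=X-x^*+A^T\big[\psi'(w+s+\xi)-\psi'(w)\big].$$

Substitute this into (19), and use $E[(X-x^*)^T(Y-x^*)]=E\|Y-x^*\|^2$. We obtain

$$n=E\|Y-x^*\|^2+\sum_{j=1}^lE\Big[s_j\big(\psi'(w_j+s_j+\xi_j)-\psi'(w_j)\big)\Big].\tag{20}$$

Now condition on $X'$. The vector $s$ is then fixed, and $\xi=A''(X''-E[X''\mid X'])$ is centered. The conditional law of $X''$ has a log-concave density with respect to the standard Gaussian measure. Put $\Gamma=A''(A'')^T$. By the Brascamp–Lieb inequality, $\xi_j$ satisfies the hypotheses of Lemma 4 with $\sigma^2=\Gamma_{jj}$. So the $j$-th summand in (20) is at least $-\Gamma_{jj}^2$.

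Since $EY=m$, Jensen's inequality gives

$$\|m-x^*\|^2\le E\|Y-x^*\|^2\le n+\sum_j\Gamma_{jj}^2\le n+\operatorname{tr}\Gamma^2=n+\sum_{i:\,\lambda_i\le1}\lambda_i^2=d.$$

*Proof of (12).* The first chain of inequalities follows from (9), (11) and (2). For the last bound, let $\varphi=f_{x^*}/f_{x^*}(0)$. Then $\varphi\in\mathcal F_S$, $\varphi(0)=1$ and $\nabla\log\varphi(0)=0$. Hence $e^{-x^TSx/2}\le\varphi(x)\le1$, and

$$R_2(x^*)\le\frac1{E\varphi(Z)}\le|I+\Sigma|^{1/2}.$$

*Proof of (13).* By (9), $\frac12\|m\|^2\le\log R_2(0)\le\log\Delta+\|m\|^2$. By (11), $\|m\|$ and $\|x^*\|$ differ by at most $\sqrt d$. This gives (13). Finally, $x^*=A^Tr(\mu+Ax^*)$ and $r$ is decreasing, so

$$\|x^*\|^2=(Ax^*)^Tr(\mu+Ax^*)\le(Ax^*)^Tr(\mu)\le\|x^*\|\,\|A^Tr(\mu)\|.$$

Thus $\|x^*\|^2\le r(\mu)^T\Sigma\,r(\mu)$. ∎
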